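\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\title{On Exact Tail Asymptotics for Light-Tailed Queues Fed by Randomly Scattered Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{corollary}{\sc Corollary}[section]
\newtheorem{example}{\sc Example}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{proposition}{\sc Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}

\begin{document}
\maketitle

\begin{abstract}
We consider the $RS/G/1$ queue, in which $n$ customers arrive at i.i.d.\ epochs, when the service times have an exponential moment. Glynn and Honnappa found the exponential decay rate $\lambda$ of the probability that the workload exceeds $nx$. We determine the probability itself up to a factor $1+o(1)$. The scattering distribution need not be continuous and may vary with $n$, as may $x$ and the service rate. No uniqueness or curvature is required of the minimizers in the formula for $\lambda$. We assume that $n\lambda/\log^2n\to\infty$, that the service rate is $O(n)$, that the near-optimal exponential twists stay inside the domain of the moment generating function and, for lattice service times, that a positive fraction of the population is still to arrive. For fixed parameters and a continuous scattering density the prefactor is explicit, and every power of $n$ from $n^{-1/2}$ to $n^{1/2}$ occurs. Finally, for a near balanced queue with non-constant service times, we show that the Gaussian approximation has vanishing relative error at levels $\sqrt n\ll y\ll n$ exactly when $y=o(n^{2/3})$, and that a corrected boundary makes it accurate over this whole range.
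\end{abstract}

\section{Introduction}
When the members of a known population visit a service facility without coordinating, it is more natural to model the arrival epoch of each individual than the gaps between arrivals. Voters at a polling station and devices that report to a server once a day are two examples. Taking the $n$ epochs to be independent with a common distribution $F$ gives the \emph{randomly scattered} (RS) traffic of Glynn and Honnappa \cite{GH}. The single server queue that it feeds is called the $RS/G/1$ queue.

Two approximations to the workload $W_n(t)$ of this queue are established in \cite{GH}. Theorem 6.1 there states that, if $F$ has a positive continuous density and a saddle point equation is solvable, then
\begin{equation}\label{eq:old}
\frac1n\log\PP(W_n(t)>nx)\to-\lambda,\qquad \lambda=\inf_{0\le s\le t}I(s),
\end{equation}
where $I(s)$ is the cost of building the workload during $(s,t]$. Theorem 3.1 there gives a reflected Gaussian limit for $W_n/\sqrt n$ when load and capacity nearly balance. Neither result controls the relative error of a small overflow probability, which is what one needs to size a buffer.

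Our main result, Theorem \ref{thm:main}, replaces \eqref{eq:old} by an asymptotic equivalence. It needs no density, and it allows $F$, $x$ and the service rate (of order at most $n$) to depend on $n$, provided that $n\lambda/\log^2n\to\infty$. One formula therefore covers small buffers, moderate deviations and large deviations. The formula involves the probability that a twisted queue is idle. For fixed parameters and a continuous density we evaluate that probability and obtain an explicit prefactor, whatever the set of minimizers of $I$; see Theorem \ref{thm:explicit}. These results cover the setting of \eqref{eq:old} apart from two boundary cases. We exclude lattice service times when $F(t)=1$. We also need an extra condition when the moment generating function is finite at the right end of its domain, since a single large job can then cause the overflow.

We improve the Gaussian approximation as well. Theorem \ref{thm:gauss} gives a Gaussian approximation with vanishing relative error when the tail decays slowly on the scale of one service time, under a mild growth condition on $n\lambda$. In the near balanced case it applies at all levels between $\sqrt n$ and $n$, whereas the approximation of \cite{GH} fails at levels of order $n^{2/3}$ for every non-constant service time with an exponential moment; see Corollary \ref{cor:balanced}.

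The RS model goes back to Gaver et al \cite{GLP}, and its fluid and diffusion limits are studied in \cite{Lo,HJW,BHL}. Chakraborty and Honnappa \cite{CH} couple the workload to a reflected Gaussian process with error $O(n^{1/4}\sqrt{\log n})$. Honnappa \cite{Ho} proves a large deviations principle, as do Della Corte and Mandjes \cite{DM} for scheduled traffic. Transforms of the workload are available for exponential and phase-type scattering \cite{MR}; see also \cite{BKM}. To our knowledge, the large deviations results for the $RS/G/1$ workload in continuous time have all been logarithmic.

Exact asymptotics are known in neighboring problems. Likhanov and Mazumdar \cite{LM} and Leijdekker et al \cite{LMS} treat discrete time models in which one epoch dominates; the latter paper concerns the same compound process as ours. Borovkov \cite{Bo}, Siegmund \cite{Si} and Loader \cite{Loa} treat random walks, empirical processes and locally Poisson point processes, under regularity conditions on the boundary. For constant service times and smooth $F$, Theorem \ref{thm:explicit} overlaps with that work. Chan and Lai \cite{CL} give moderate deviation approximations for regular boundaries. We borrow three ideas. The first is the identity of Bene\v s \cite{Be} (see also Tak\'acs \cite{Ta}), which Norros et al \cite{NRSV} used to bound and approximate queues with many sources. The second is Borovkov's use of level curves of the rate function. The third is the double sum method of Pickands \cite{Pi}. What allows us to dispense with regularity is Lemma \ref{lem:sep}, a uniform bound on how quickly a twisted mean path falls away from its level curve.

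Section \ref{sec:twist} collects estimates for twisted RS traffic. Section \ref{sec:main} proves the main theorem, Section \ref{sec:prefactor} computes the prefactor and gives examples, and Section \ref{sec:gauss} treats the Gaussian approximation.

\section{Twisted RS Traffic}\label{sec:twist}
Customer $i$ arrives at time $T_i\in(0,\infty]$ and brings work $V_i>0$. The $T_i$ are i.i.d.\ with distribution $F$, the $V_i$ are i.i.d.\ copies of $V$, and the two sequences are independent. The queue starts empty and the server works at rate $nc>0$. With $\Gamma_n(s,t]=\sum_{i\le n}V_i\one_{\{s<T_i\le t\}}$, the workload is
\[
W_n(t)=\sup_{0\le s\le t}X(s),\qquad X(s):=\Gamma_n(s,t]-nc(t-s).
\]
The time $t$ and the law of $V$ are fixed. Unless stated otherwise, $F$, $c$ and the level $x$ may depend on $n$, and we suppress this dependence. Put
\[
\mu=EV,\quad m_k=EV^k,\quad \varphi(\theta)=Ee^{\theta V},\quad \bar\theta=\sup\{\theta:\varphi(\theta)<\infty\},
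\]
\[
p(s)=F(t)-F(s),\qquad b(s)=x+c(t-s),\qquad g=\inf_{0\le s\le t}\big(b(s)-\mu p(s)\big).
\]
Thus $g$ is the amount by which $x$ exceeds the fluid workload. The following is in force throughout the paper.

\begin{assumption}\label{as:standing}
We have $\bar\theta>0$ and $g>0$. There is a constant $\bar p\le1$ with $F(t)\le\bar p$ for all $n$, and $\bar p<1$ if $V$ is constant.
\end{assumption}

By the quantile transform, there are i.i.d.\ uniform variables $U_i$ on $[0,1]$, independent of the $V_i$, for which
\[
\Gamma_n(s,t]=S(p(s))\quad(0\le s\le t),\qquad S(p):=\sum_{i=1}^nV_i\one_{\{U_i<p\}}.
\]
Hence $W_n(t)>nx$ if and only if $S(p(s))>nb(s)$ for some $s$. Define
\[
\Lambda(p,\theta)=\log\big(1+p(\varphi(\theta)-1)\big),\qquad J(p,b)=\sup_{0\le\theta<\bar\theta}\big(\theta b-\Lambda(p,\theta)\big),
\]
and set $I(s)=J(p(s),b(s))$ and $\lambda=\inf_{[0,t]}I$, as in \eqref{eq:old}. Primes on $\Lambda$ and $\varphi$ denote derivatives in $\theta$. Let $\PP_{p,\theta}$ be the measure with density $\exp(\theta S(p)-n\Lambda(p,\theta))$. Under it the pairs $(U_i,V_i)$ remain i.i.d. On $[p,1]$ the variable $U_i$ has density $e^{-\Lambda(p,\theta)}$, and there $V_i$ keeps its original law.

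Fix $\theta_1\in(0,\bar\theta)$. We write $C$ for a positive constant that may change from line to line but does not depend on $n$, $s$, $p$, $q$ or $\theta\in[0,\theta_1]$. The symbol $\asymp$ means that a ratio lies in $[1/C,C]$.

\begin{lemma}\label{lem:sep}
Let $0<p\le\bar p$, $0<\theta\le\theta_1$ and $b=\Lambda'(p,\theta)$.

\noindent (i) $\Lambda''(p,\theta)\asymp p$ and $J(p,b)\asymp p\theta^2$.

\noindent (ii) There is a constant $\gamma>0$ such that, if $p<q\le\bar p$ and $J(q,b')>J(p,b)-\gamma p\theta^2(1-p/q)$, then
\[
b'>b+\mu e^{-\Lambda(p,\theta)}(q-p)+\gamma\theta(\sqrt{pq}-p).
\]
\end{lemma}

\begin{proof}
For $p\le q\le\bar p$ let $Y_1=V\one_{\{U<p\}}$, $Y_2=V\one_{\{p\le U<q\}}$ and $K(\alpha_1,\alpha_2)=\log Ee^{\alpha_1Y_1+\alpha_2Y_2}$. By the Cauchy--Schwarz inequality,
\[
\mathrm{Var}(a_1Y_1+a_2Y_2)\ge(m_2-\mu^2\bar p)\big(pa_1^2+(q-p)a_2^2\big).
\]
A twist with parameters in $[0,\theta_1]^2$ has density at least $1/\varphi(\theta_1)$, so it reduces variances by at most that factor. On this square the Hessian of $K$ therefore dominates $k_0\,\mathrm{diag}(p,q-p)$, where $k_0=(m_2-\mu^2\bar p)/\varphi(\theta_1)>0$. In particular $k_0p\le\Lambda''(p,\theta)\le p\varphi''(\theta_1)$. Since $J(p,b)=\int_0^\theta u\Lambda''(p,u)\,du$, part (i) follows.

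For (ii), put $\gamma=k_0/(4\varphi(\theta_1))$, $\bar b=b+\mu e^{-\Lambda(p,\theta)}(q-p)$ and $b^\circ=\bar b+\gamma\theta(\sqrt{pq}-p)$. Direct calculation gives
\[
\Lambda'(q,\theta)-\bar b=(q-p)e^{-\Lambda(p,\theta)}\,\frac{\Lambda'(q,\theta)-\Lambda'(q,0)}{q}\ge\frac{k_0\theta(q-p)}{\varphi(\theta_1)}.
\]
So $b^\circ\le\Lambda'(q,\theta)$, and the supremum defining $J(q,b^\circ)$ is attained at some $\alpha\in[0,\theta]$. Expanding $\Lambda(q,\alpha)=K(\alpha,\alpha)$ about $(\theta,0)$ yields
\[
\alpha\bar b-\Lambda(q,\alpha)\le J(p,b)-\tfrac12k_0Q,\qquad Q=p(\theta-\alpha)^2+(q-p)\alpha^2 .
\]
Minimizing over $\alpha$ shows that $Q\ge p\theta^2(1-p/q)$. Also $Q=p\theta^2+q\alpha^2-2p\theta\alpha\ge2\alpha\theta(\sqrt{pq}-p)$. Averaging the two bounds gives $J(q,b^\circ)\le J(p,b)-\gamma p\theta^2(1-p/q)$. As $J(q,\cdot)$ is non-decreasing, $b'>b^\circ$.
\end{proof}

Next we bound the fluctuations about the twisted mean. For $q\ge p$, let
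\[
\xi(q)=S(q)-S(p)-n\mu e^{-\Lambda(p,\theta)}(q-p).
\]

\begin{lemma}\label{lem:max}
Let $C_0=2\varphi''(\theta_1)$. For $0\le p\le q\le1$, $0\le\theta\le\theta_1$ and $0\le\alpha\le\theta_1/2$,
\[
E_{p,\theta}\exp\Big(\alpha\sup_{[p,q]}|\xi|\Big)\le4\exp\big(C_0n(q-p)\alpha^2\big).
\]
\end{lemma}

\begin{proof}
Symmetrize with independent signs $\varepsilon_i$, condition on the pairs $(U_i,V_i)$, and apply L\'evy's inequality to the terms arranged in increasing order of $U_i$; see \cite[Lemma 6.3 and Proposition 2.3]{LT}. The left side is then at most
\[
2E_{p,\theta}\exp\Big(2\alpha\Big|\sum_i\varepsilon_iV_i\one_{\{p\le U_i<q\}}\Big|\Big)\le4\big(1+(q-p)(E\cosh(2\alpha V)-1)\big)^n,
\]
and $E\cosh(2\alpha V)-1\le C_0\alpha^2$.
\end{proof}

The last lemma shows that observing the customers in a short window has little effect on $D:=S(p)-n\Lambda'(p,\theta)$. Let $0<p\le q\le\bar p$. Let $\cG$ be the $\sigma$-field that records which customers have $U_i\in[p,q)$, together with their pairs $(U_i,V_i)$. Their number $N$ is binomial under $\PP_{p,\theta}$, with success probability $\varpi=(q-p)e^{-\Lambda(p,\theta)}$. Put $\tilde p=p/(1-q+p)\in[p,q]$.

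We call $V$ \emph{lattice} if it is supported by a set $a+d\mathbb Z$, and \emph{arithmetic} if one can take $a=0$. In the arithmetic case $d$ denotes the largest number with $V\in d\mathbb Z$ a.s.

\begin{lemma}\label{lem:local}
The following hold under $\PP_{p,\theta}(\,\cdot\mid\cG)$, for $0<\theta\le\theta_1$.

\noindent (i) The variance of $D$ is $\asymp(n-N)\tilde p$. Its distribution function is within $C((n-N+1)\tilde p)^{-1/2}$ of the normal one with the same mean and variance.

\noindent (ii) Along any sequence with $np\to\infty$, $q/p\to1$ and $N-n\varpi=o(\sqrt n)$, the mean of $D$ is $o(\sqrt{np})$ and its variance is asymptotic to $n\Lambda''(p,\theta)$.

\noindent (iii) Suppose also that $\bar p<1$ if $V$ is lattice. Let $B$ be a fixed half-open interval of length $\eta$, with $\eta=d$ if $V$ is arithmetic. Along any sequence as in (ii),
\[
\PP_{p,\theta}(D\in B\mid\cG)\sim\eta\big/\sqrt{2\pi n\Lambda''(p,\theta)}.
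\]
\end{lemma}

\begin{proof}
Given $\cG$, $S(p)$ is a sum of $n-N$ independent variables, each distributed as $Y=V_1\one_{\{U_1<\tilde p\}}$ under $\PP_{\tilde p,\theta}$. The variance of $Y$ is $\asymp\tilde p$ and its third moment is at most $C\tilde p$, so (i) is the Berry--Esseen theorem. The conditional mean of $D$ is $-\Lambda'(p,\theta)(N-n\varpi)/(1-\varpi)$, and $\Lambda'(p,\theta)\le Cp$. Moreover $\Lambda''(p,\theta)/p$ is bounded below and Lipschitz in $p$. This gives (ii).

For (iii), let $\psi$ be the characteristic function of $Y$, and let $V'$ be an independent copy of $V$. The lower bound on the twisted density gives
\[
1-|\psi(u)|^2\ge\frac{\tilde p}{\varphi(\theta_1)^2}\Big[2(1-\tilde p)E(1-\cos uV)+\tilde p\,E\big(1-\cos u(V-V')\big)\Big].
\]
The bracket is at least $u^2/C$ on $[-\pi/d,\pi/d]$ if $V$ is arithmetic, and on any fixed bounded interval otherwise. There $|\psi(u)|^{n-N}\le e^{-npu^2/C}$. Together with the central limit theorem from (i), this justifies dominated convergence in the Fourier inversion formula after the substitution $u=w/\sqrt{n\Lambda''}$. In the arithmetic case the claim follows at once. Otherwise we obtain $\sqrt{2\pi n\Lambda''}\,E_{p,\theta}[h(D)\mid\cG]\to\int h$ for every continuous integrable $h$ with compactly supported Fourier transform. This implies the claim for intervals, as in \cite[Section 3.5]{Du}.
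\end{proof}

\section{Exact Asymptotics for Large Workloads}\label{sec:main}
The twist that makes an overflow over $(s,t]$ typical solves
\begin{equation}\label{eq:root}
\Lambda'(p(s),\theta)=b(s).
\end{equation}
Let $\cS$ be the set of $s\in[0,t]$ for which \eqref{eq:root} has a root $\theta(s)\in(0,\theta_1]$. We need roots only where $I$ is close to its infimum.

\begin{assumption}\label{as:twist}
(a) The rate $c$ is bounded in $n$, and $\bar p<1$ if $V$ is lattice.

\noindent (b) The constants $\theta_1\in(0,\bar\theta)$ and $\eta_0>0$ can be chosen so that, for all large $n$,
\[
\theta_1b(s)-\Lambda(p(s),\theta_1)\ge(1+\eta_0)\lambda\qquad\text{for every }s\in[0,t]\setminus\cS .
\]
\end{assumption}

\begin{lemma}\label{lem:suff}
Assumption \ref{as:twist}(b) holds in each of the following cases.

\noindent (i) $V$ is unbounded, $\{\varphi<\infty\}$ is open, $c$ and $x$ are bounded, and $F$ has a density on $[0,t]$ that is bounded below by some $f_0>0$ not depending on $n$.

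\noindent (ii) $F$, $c$ and $x$ are fixed, $F$ is continuous, and \eqref{eq:root} has a root in $(0,\bar\theta)$ at every minimizer of $I$.

\noindent (iii) $\lambda/g\to0$.
\end{lemma}

\begin{proof}
Since $g>0$, a point $s$ lies outside $\cS$ exactly when $\Lambda'(p(s),\theta_1)<b(s)$.

(i) Let $b_0$ be a bound for $b(\cdot)$. Both $\varphi'/\varphi$ and $\varphi(\theta)/\theta$ tend to infinity as $\theta\uparrow\bar\theta$. We can thus choose $\theta_2<\theta_1<\bar\theta$ with
\[
\frac{\varphi'(\theta_2)}{\varphi(\theta_2)}\ge\frac{2b_0}{f_0t},\qquad \frac{\varphi(\theta_2)-1}2\ge1+\frac{c\theta_2}{f_0},\qquad\varphi'(\theta_1)\ge4\varphi'(\theta_2).
\]
Then $\Lambda'(p(0),\theta_2)>b_0$. Also, because $1-e^{-\Lambda}\le\Lambda'\varphi/\varphi'$ and $f_0t\le1$, we have $e^{\Lambda(p,\theta)}\le2$ whenever $\theta\ge\theta_2$ and $\Lambda'(p,\theta)\le b_0$. If $s\notin\cS$, continuity provides $s_2<s$ with $\theta(s_2)=\theta_2$. From $p(s)\varphi'(\theta_1)/2\le b(s)\le b(s_2)\le p(s_2)\varphi'(\theta_2)$ we get $p(s)\le p(s_2)/2$. Concavity of $\Lambda$ in $p$ now gives
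\[
\begin{split}
\theta_1b(s)-\Lambda(p(s),\theta_1)&\ge\theta_2b(s)-\Lambda(p(s),\theta_2)\\
&\ge I(s_2)+\big(p(s_2)-p(s)\big)\Big(\frac{\varphi(\theta_2)-1}2-\frac{c\theta_2}{f_0}\Big)\ge I(s_2)+\frac{p(s_2)}2,
\end{split}
\]
and $p(s_2)\ge I(s_2)/C$ by Lemma \ref{lem:sep}(i).

(ii) The sets $\{s:\Lambda'(p(s),\theta_1)\le b(s),\ \theta_1b(s)-\Lambda(p(s),\theta_1)\le(1+\eta_0)\lambda\}$ are compact and decrease as $\theta_1\uparrow\bar\theta$ and $\eta_0\downarrow0$. A point common to all of them would be a minimizer without a root. So one of them is empty.

(iii) Fix any $\theta_1$, let $s\notin\cS$ and put $b_1=\Lambda'(p(s),\theta_1)$. By Lemma \ref{lem:sep}(i), $J(p(s),b_1)\ge(b_1-\mu p(s))/C$. Hence
\[
\theta_1b(s)-\Lambda(p(s),\theta_1)=\theta_1(b(s)-b_1)+J(p(s),b_1)\ge g/C.\qedhere
\]
\end{proof}

Theorem 6.1 of \cite{GH} asks for roots at arbitrarily high levels, which forces $V$ to be unbounded. Its setting therefore falls under (i) whenever $\{\varphi<\infty\}$ is open.

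For $s\in\cS$ write $\PP_s=\PP_{p(s),\theta(s)}$, and set
\[
\sigma^2(s)=\Lambda''(p(s),\theta(s)),\qquad\iota_n(s)=\PP_s(W_n(s)=0).
\]
So $\iota_n(s)$ is the probability that the twisted queue is idle when the build-up starts. If $V$ is not arithmetic, let $\nu_n(ds)=nc\,ds$. If $V$ is arithmetic, let $\nu_n$ put mass $d$ at each $s\in[0,t)$ with $nb(s)\in d\mathbb Z$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:standing} and \ref{as:twist} hold and that $n\lambda/\log^2n\to\infty$. Then
\begin{equation}\label{eq:main}
\PP(W_n(t)>nx)\sim\PP\big(\Gamma_n(0,t]>nb(0)\big)+\int_{\cS}\frac{\iota_n(s)\,e^{-nI(s)}}{\sigma(s)\sqrt{2\pi n}}\,\nu_n(ds)
\end{equation}
as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $\cS^*=\{s:nI(s)\le n\lambda+3\log n\}$. By Assumption \ref{as:twist}, $\cS^*\subset\cS$ for large $n$, and Chernoff's bound with parameter $\theta(s)$ or $\theta_1$ gives
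\begin{equation}\label{eq:far}
\PP(X(s)\ge nx-1)\le Cn^{-3}e^{-n\lambda},\qquad s\notin\cS^*.
\end{equation}
Lemma \ref{lem:sep}(i) shows that $\lambda\le C$ and that $n\sigma^2(s)\asymp np(s)\ge n\lambda/C\to\infty$ on $\cS$. Since $\nu_n$ has mass $O(n)$, the set $\cS\setminus\cS^*$ contributes $O(n^{-2}e^{-n\lambda})$ to \eqref{eq:main}.

\emph{Step 1: idleness depends only on the recent past.} Fix $s\in\cS^*$, and write $p=p(s)$, $\theta=\theta(s)$ and $\epsilon=(n\lambda)^{-1/2}$. Then
\begin{equation}\label{eq:eps}
\epsilon\log n\to0,\qquad np\theta^2\epsilon\asymp\sqrt{n\lambda}\gg\log n .
\end{equation}
The event $\{W_n(s)=0\}$ says that
\begin{equation}\label{eq:idle}
S(p(s'))-S(p)\le n\big(b(s')-b(s)\big)
\end{equation}
for all $s'\le s$. Let $H$ be the event that \eqref{eq:idle} holds for those $s'\le s$ with $p(s')\le(1+\epsilon)p$.

Suppose that $p(s')=(1+u)p$ with $u>\epsilon$. Since $I(s')\ge\lambda\ge I(s)-3n^{-1}\log n$, relation \eqref{eq:eps} lets us apply Lemma \ref{lem:sep}(ii) with $b'=b(s')$. A failure of \eqref{eq:idle} at $s'$ therefore implies
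\[
\xi((1+u)p)>\gamma np\theta(\sqrt{1+u}-1).
\]
To bound the chance of this for some $u\in[u_0,2u_0]$, where $u_0\ge\epsilon$, use Lemma \ref{lem:max} with $\alpha=\gamma_1\theta(\sqrt{1+u_0}-1)/u_0$ and $\gamma_1=\min(1,\gamma/(4C_0))$. The result is at most
\[
4\exp\Big(-\frac{\gamma\gamma_1}2\,np\theta^2\,\frac{\sqrt{1+u_0}-1}{\sqrt{1+u_0}+1}\Big)\le4e^{-np\theta^2\epsilon/C}.
\]
Only $O(\log n)$ dyadic ranges are needed. So, uniformly on $\cS^*$,
\begin{equation}\label{eq:recent}
\PP_s\big(H\setminus\{W_n(s)=0\}\big)=O(n^{-3}).
\end{equation}

\emph{Step 2: a local estimate with relative error.} Take $q=\min((1+\epsilon)p,\bar p)$ in Lemma \ref{lem:local}. Then $H\in\cG$, $\varpi\le\epsilon$ and $D=X(s)-nx$. Bernstein's inequality and \eqref{eq:eps} show that $|N-n\varpi|\le(\epsilon\log n)^{1/4}\sqrt n$ outside an event of $\PP_s$-probability $O(n^{-3})$. Off that event Lemma \ref{lem:local}(iii) applies uniformly. Integrating over $H$ and using \eqref{eq:recent}, we obtain
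\begin{equation}\label{eq:dec}
\PP_s\big(X(s)-nx\in B,\ W_n(s)=0\big)=(1+o(1))\frac{\eta\,\iota_n(s)}{\sigma(s)\sqrt{2\pi n}}+O(n^{-3})
\end{equation}
uniformly on $\cS^*$, for each $B$ as in that lemma. The same holds with the event $\{W_n(s)=0\}$ and the factor $\iota_n(s)$ both removed. We return to $\PP$ through
\begin{equation}\label{eq:lr}
d\PP/d\PP_s=\exp\big(-nI(s)-\theta(s)(X(s)-nx)\big).
\end{equation}
In particular, choosing $s$ with $nI(s)\le n\lambda+1$ gives
\begin{equation}\label{eq:lower}
\PP(W_n(t)>nx)\ge\PP(X(s)>nx)\ge n^{-1/2}e^{-n\lambda}/C.
\end{equation}
Thus errors of order $n^{-2}e^{-n\lambda}$ are negligible, however small $\iota_n$ may be.

\emph{Step 3: the Bene\v s identity.} The path $X$ is right-continuous, rises at rate $nc$ and jumps only downwards. Its running supremum
\[
R(s)=\sup_{s'\le s}X(s')=X(s)+W_n(s)
\]
is therefore continuous and piecewise linear, with right derivative $nc\one_{\{W_n(s)=0\}}$. Also $R(0)=X(0)$ and $R(t)=W_n(t)$.

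Suppose that $V$ is arithmetic. Considering the last $s$ with $R(s)\le nx$ gives
\[
\one_{\{W_n(t)>nx\}}=\one_{\{X(0)>nx\}}+\sum_{0\le s<t}\one_{\{X(s)=nx,\ W_n(s)=0\}}.
\]
Only atoms of $\nu_n$ can contribute to the sum. Take expectations, use \eqref{eq:dec} with $B=(-d,0]$ and \eqref{eq:lr} on $\cS^*$, and use \eqref{eq:far} elsewhere. This proves \eqref{eq:main}.

Otherwise, let $0<\eta\le1$, let $B$ be $(0,\eta]$ or $(-\eta,0]$, and put $\Psi_B(y)=\eta^{-1}\int_{-\infty}^{y-nx}\one_B(u)\,du$. These two functions bound $\one_{\{y>nx\}}$ from below and above, respectively. Differentiating $\Psi_B(R(s))$ and taking expectations yields
\[
E\Psi_B(W_n(t))=E\Psi_B(X(0))+\frac{nc}\eta\int_0^t\PP\big(X(s)-nx\in B,\ W_n(s)=0\big)\,ds .
\]
By \eqref{eq:far}, \eqref{eq:dec} and \eqref{eq:lr}, the last term equals the integral in \eqref{eq:main} times $1+O(\eta)+o(1)$, up to a negligible error. The first term differs from $\PP(X(0)>nx)$ by at most $\PP(X(0)-nx\in B)$. If $0\notin\cS^*$ this is negligible by \eqref{eq:far}. If $0\in\cS^*$, Step 2 applied to $B$ and to $(0,1]$ bounds it by $C\eta\,\PP(X(0)>nx)$ for large $n$. Letting $n\to\infty$ and then $\eta\downarrow0$ completes the proof.
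\end{proof}

The first term of \eqref{eq:main} is the tail of an i.i.d.\ sum. In the second, $\iota_n(s)$ reflects the fine structure of $F$ to the left of $s$, and we do not have a closed form for arbitrary $F$. For uniform scattering, the ballot theorem \cite{Ta} gives $\iota_n(s)=E_s(1-\Gamma_n(0,s]/(ncs))^+$ for $s>0$.

\section{Computing the Prefactor}\label{sec:prefactor}
In this section $F$, $c$ and $x$ are fixed, $F$ has a continuous density $f$ on $[0,t]$, and Assumption \ref{as:twist} holds. Since $I$ is lower semicontinuous, its set of minimizers $\mathcal M$ is compact and non-empty. It lies in $\cS$, so $t\notin\mathcal M$. By the implicit function theorem, $\theta(\cdot)$ and $I$ are continuously differentiable near $\mathcal M$. With a dot denoting $d/ds$,
\[
\dot I(s)=a(s)\big(\varphi(\theta(s))-1\big)-c\,\theta(s),\qquad a(s):=f(s)e^{-\Lambda(p(s),\theta(s))}.
\]
Here $na(s)$ is the arrival rate just before $s$ under $\PP_s$. Wherever $\dot I(s)=0$, the corresponding traffic intensity $\mu a(s)/c$ equals
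\[
\rho(s):=\frac{\mu\theta(s)}{\varphi(\theta(s))-1}<1 .
\]

\begin{theorem}\label{thm:explicit}
Let $F$, $c$ and $x$ be fixed, let $F$ have a continuous density on $[0,t]$, and suppose that Assumptions \ref{as:standing} and \ref{as:twist} hold.

\noindent (i) If $\dot I$ vanishes at some point of $\mathcal M$, as it does whenever $\mathcal M\ne\{0\}$, then
\begin{equation}\label{eq:interior}
\PP(W_n(t)>nx)\sim c\sqrt{\frac n{2\pi}}\int_{\cS}\frac{1-\rho(s)}{\sigma(s)}\,e^{-nI(s)}\,ds .
\end{equation}

\noindent (ii) Otherwise $\mathcal M=\{0\}$ and $\kappa:=\dot I(0)>0$. Let $\theta=\theta(0)$, and let $\beta$ be the positive root of $c\beta-a(0)(1-\varphi(-\beta))=\kappa$. Then
\[
\PP(W_n(t)>nx)\sim\frac{K_n\,e^{-n\lambda}}{\sigma(0)\sqrt{2\pi n}},
\]
where $K_n=1/\theta+1/\beta$ if $V$ is not arithmetic. If $V$ is arithmetic, then
\[
K_n=\frac{d\,e^{-\theta\Delta_n}}{1-e^{-\theta d}}+\frac{d\,e^{-\beta(d-\Delta_n)}}{1-e^{-\beta d}},
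\]
where $\Delta_n\in(0,d]$ is determined by $nb(0)+\Delta_n\in d\mathbb Z$.
\end{theorem}

\begin{proof}
Let $s_n\to s_*\in\mathcal M$ and fix $k>0$. Under $\PP_{s_n}$, consider the arrivals in $(s_n-u/n,s_n]$ with $u\le\min(k,ns_n)$, and speed up time by $n$. By the Poisson limit theorem, their law is within $o(1)$ in total variation of a Poisson process of rate $a(s_*)$ with marks distributed as $V$. Let $P_0(u)$ be the probability that the $M/G/1$ queue with this input and speed $c$, started empty, is idle at time $u$.

(i) Suppose that $s_n\in\cS^*$, $ns_n\to\infty$ and $\dot I(s_*)=0$. We claim that
\begin{equation}\label{eq:equil}
\iota_n(s_n)\to1-\rho(s_*).
\end{equation}
The probability that \eqref{eq:idle} holds for all $s'\in[s_n-k/n,s_n]$ tends to $P_0(k)$, and $P_0(k)\to1-\rho(s_*)$ as $k\to\infty$. By \eqref{eq:recent}, it remains to consider $s'<s_n-k/n$ with $p(s')\le(1+\epsilon)p$, where $p=p(s_n)$. Since $\dot I(s_*)=0$ forces $f(s_*)>0$, such $s'$ tend to $s_*$, and $p(s')-p\sim f(s_*)(s_n-s')$ uniformly. As $\mu a(s_*)<c$, a failure of \eqref{eq:idle} there implies that $\xi(q)>n(q-p)/C$ for some $q\ge p+k/(Cn)$. Lemma \ref{lem:max}, applied with a small fixed $\alpha$ on dyadic ranges of $q-p$, bounds the probability of this by $Ce^{-k/C}$. This proves \eqref{eq:equil}.

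Because $\dot I$ vanishes at a minimizer, the right side of \eqref{eq:interior} is of larger order than $n^{-1/2}e^{-n\lambda}$. We may therefore discard the first term of \eqref{eq:main}, and also the interval $[0,k_n/n]$ if $k_n\to\infty$ slowly enough. If $0\in\mathcal M$ and $\dot I(0)>0$, we may discard a fixed neighborhood of $0$, since it contributes $O(n^{-1/2}e^{-n\lambda})$. On the rest of $\cS^*$, compactness and \eqref{eq:equil} give $\iota_n/(1-\rho)\to1$ uniformly. Moreover $\dot I\to0$ uniformly within distance $O(1/n)$ of that set. In the arithmetic case, $e^{-nI}$ thus changes by a factor $1+o(1)$ between neighboring atoms of $\nu_n$, and $\nu_n$ may be replaced by $nc\,ds$. This proves \eqref{eq:interior}.

(ii) The Bahadur--Rao theorem \cite{BR}, applied to the first term of \eqref{eq:main}, gives the first term of $K_n$. In the integral put $s=u/n$. Uniformly for bounded $u$, we have $\iota_n(u/n)\to P_0(u)$ and $n(I(u/n)-\lambda)\to\kappa u$. Also $I(s)-\lambda\ge\kappa s/2$ on $\cS^*$ for large $n$. So, up to $o(1)$, the integral contributes to $K_n$ the amount
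\[
c\int_0^\infty e^{-\kappa u}P_0(u)\,du\qquad\text{or}\qquad d\sum_{u\ge0:\ cu+\Delta_n\in d\mathbb Z}e^{-\kappa u}P_0(u).
\]
Let $A(u)$ be the input to the $M/G/1$ queue by time $u$, and let $u_y$ be the first time that $cu-A(u)$ exceeds $y\ge0$. Stopping the martingale $\exp(\beta(cu-A(u))-\kappa u)$ gives $Ee^{-\kappa u_y}=e^{-\beta y}$. The idle instants are exactly the finite times $u_y$, and $cu_y=y+A(u_y)$. The two expressions therefore equal $\int_0^\infty e^{-\beta y}dy$ and $d\sum_{j\ge0}e^{-\beta(d-\Delta_n+jd)}$, respectively.
\end{proof}

Laplace's method applied to \eqref{eq:interior} gives the following.

\begin{corollary}\label{cor:laplace}
In the setting of Theorem \ref{thm:explicit}, suppose that $\mathcal M=\{s_*\}\subset(0,t)$ and that $I(s)-\lambda\sim K|s-s_*|^k$ as $s\to s_*$, for some $K>0$ and real $k>1$. Then
\[
\PP(W_n(t)>nx)\sim\frac{2\,\Gamma(1+1/k)\,c\,(1-\rho(s_*))}{\sqrt{2\pi}\,\sigma(s_*)K^{1/k}}\;n^{1/2-1/k}e^{-n\lambda}.
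\]
In particular, if $\ddot I(s_*)$ exists and is positive, the prefactor is the constant $c(1-\rho(s_*))/(\sigma^2(s_*)\ddot I(s_*))^{1/2}$.
\end{corollary}

\begin{example}\label{ex:exp}\rm
Let $F$ be uniform on $[0,1]$, let $V$ be exponential with mean one, and take $t\le1$, $c>1$ and $x>0$. Then $\Lambda(p,\theta)=\log(1-\theta+\theta p)-\log(1-\theta)$, and $\dot I=0$ means $1-\theta+\theta p=1/c$. Together with \eqref{eq:root}, this has the unique solution
\[
\theta=1-\frac1{x+c},\qquad p=\frac{x}{c(x+c-1)}.
\]
At this point $I=x-\log(1+x/c)$, $1-\rho=\theta$ and $\sigma^2=(x+c)^2-c^2(1-p)^2$, while
\[
\sigma^2\ddot I=c^2(c-1)^2+c^2\theta^2\sigma^2=c^2\theta^2(x+c)^2 .
\]
If $p<t$, the only critical point $s_*=t-p$ is the minimizer, and
\[
\PP(W_n(t)>nx)\sim\frac1c\Big(1+\frac xc\Big)^{n-1}e^{-nx}.
\]
If $p>t$, there is no critical point and Theorem \ref{thm:explicit}(ii) applies.
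\end{example}

\begin{example}\rm
Every power of $n$ from $n^{-1/2}$ to $n^{1/2}$ occurs as a prefactor with a positive continuous density. Start from Example \ref{ex:exp} with $p<t<1$. Near $s_*$, let $p_0(s)$ be the smooth solution of $J(p_0(s),b(s))=\lambda$. Then $p_0(s)\ge p(s)$, with equality only at $s_*$, where the two curves are tangent. Let $h(s)=|s-s_*|^k$ with $k>1$, or let $h=0$. Replace $p(\cdot)$ by $(1-\omega)p+\omega(p_0-h)$, where $\omega$ is a smooth cutoff that equals $1$ within distance $\delta$ of $s_*$, vanishes beyond $2\delta$, and satisfies $|\dot\omega|\le C/\delta$. The derivative changes by $o(1)$ as $\delta\downarrow0$, so for small $\delta$ the new density is positive and continuous. The infimum $\lambda$ is unchanged. In the first case Corollary \ref{cor:laplace} gives the power $n^{1/2-1/k}$. In the second, $\mathcal M$ contains an interval and \eqref{eq:interior} gives $n^{1/2}$. The power $n^{-1/2}$ occurs in Example \ref{ex:exp} when $p>t$.
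\end{example}

\section{Relative Error of the Gaussian Approximation}\label{sec:gauss}
We again allow $F$, $c$ and $x$ to depend on $n$, and we no longer impose Assumption \ref{as:twist}. Let $Z$ be the centered Gaussian process on $[0,1]$ with covariance $p(m_2-\mu^2q)$ for $p\le q$, and let $\sigma_0^2(p)=p(m_2-\mu^2p)$. By \cite[Theorem 2.1]{GH}, the process $n^{-1/2}(S(p)-n\mu p)$ converges weakly to $Z$. The Gaussian approximation of \cite{GH} is
\[
\tilde W_n(t)=\sup_{0\le s\le t}\big(n\mu p(s)+\sqrt n\,Z(p(s))-nc(t-s)\big).
\]
We correct it by moving the boundary so that the Gaussian cost at each $s$ equals the true cost $nI(s)$.

\begin{theorem}\label{thm:gauss}
Suppose that Assumption \ref{as:standing} holds, that $\lambda/g\to0$, and that $n\lambda/\log\log(3+\lambda/g^2)\to\infty$. Then
\begin{equation}\label{eq:gauss}
\PP(W_n(t)>nx)\sim\PP\Big(\frac{Z(p(s))}{\sigma_0(p(s))}>\sqrt{2nI(s)}\text{ for some $s$ with }I(s)\le2\lambda\Big).
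\end{equation}
If also $n\lambda^2/g\to0$, then $\PP(W_n(t)>nx)\sim\PP(\tilde W_n(t)>nx)$.
\end{theorem}

The ratio $\lambda/g$ is the average decay rate of the tail per unit of work. Given that it tends to zero, the growth condition holds whenever $n\lambda/\log\log n\to\infty$.

The proof uses the level curves of $J$. When $z^2/(np)$ is small, there is a unique $\theta(p,z)>0$ for which $\ell(p,z):=n\Lambda'(p,\theta(p,z))$ satisfies $nJ(p,\ell(p,z)/n)=z^2/2$. Since $\Lambda''(p,u)=\sigma_0^2(p)(1+O(u))$,
\begin{equation}\label{eq:level}
\theta(p,z)\sim\frac z{\sqrt n\,\sigma_0(p)},\qquad\ell(p,z)-n\mu p\sim\sqrt n\,\sigma_0(p)z
\end{equation}
uniformly as $z^2/(np)\to0$. Implicit differentiation gives
\begin{equation}\label{eq:deriv}
\partial_z\ell=z/\theta,\qquad\partial_p\ell=n\,e^{-\Lambda(p,\theta)}(\varphi(\theta)-1)/\theta,\qquad\theta=\theta(p,z).
\end{equation}
For a bounded set $A\subset(0,\bar p]\times(0,\infty)$ whose first coordinates are bounded away from zero, define
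\[
\cE(A)=\{S(q)>\ell(q,z')\text{ for some }(q,z')\in A\},\qquad\Pi_n(A)=\PP(\cE(A)).
\]
For $n=\infty$, use the inequality $Z(q)>\sigma_0(q)z'$ instead.

For fixed $A$ we have $\Pi_n(A)\to\Pi_\infty(A)$. This follows from weak convergence and \eqref{eq:level}, because $\sup_A(Z(q)-\sigma_0(q)z')$ has no atoms. To see the last point, regress $Z(q)$ on $Z(p)$, where $p$ is the infimum of the first coordinates. The coefficients are bounded below by a positive constant, so given the residuals the supremum is strictly increasing in $Z(p)$.

Fix $L>0$. A \emph{$(p,z)$-window} is a non-empty set $A$ as above that is contained in $[p,p(1+L/z^2)]\times[z,3z]$. Constants may now depend on $L$. Let $\bar\Phi$ be the standard normal tail and $\mathsf B$ a standard Brownian motion.

\begin{lemma}\label{lem:window}
The following hold for $n\le\infty$, uniformly as $z\to\infty$ and $z^2/(np)\to0$.

\noindent (i) Let $A$ be a $(p,z)$-window whose coordinates have infima $p$ and $z$, and put $\tau_q=z^2m_2(q-p)/\sigma_0^2(p)$. Then $\Pi_n(A)\sim\bar\Phi(z)\mathcal H(A)$, where
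\[
\mathcal H(A):=E\sup_{(q,z')\in A}\exp\Big(\mathsf B(\tau_q)-\frac{\tau_q}2-\frac{z'^2-z^2}2\Big)\asymp1 .
\]

\noindent (ii) If $A_1$ is a $(p,z)$-window and $A_2$ is a $(q,z)$-window with $q\ge p$, then
\[
\PP(\cE(A_1)\cap\cE(A_2))\le C\bar\Phi(z)\exp\big(-z^2(1-p/q)/C\big).
\]
\end{lemma}

\begin{proof}
It suffices to treat finite $n$. The case $n=\infty$ then follows by letting $n\to\infty$ with the sets fixed, using inclusion--exclusion for (ii).

Put $\theta=\theta(p,z)$, so that $D=S(p)-\ell(p,z)$. Let $q^*$ be the supremum of the first coordinates involved, and define $\cG$ from $[p,q^*)$. For any $\cG$-measurable $M$, a change of measure gives
\begin{equation}\label{eq:tilt}
\PP(D+M>0)=e^{-z^2/2}E_{p,\theta}[e^{\theta M}G],\quad G=E_{p,\theta}\big[e^{-\theta(D+M)}\one_{\{D+M>0\}}\mid\cG\big].
\end{equation}
The function $y\mapsto e^{-\theta y}\one_{\{y>0\}}$ has total variation $2$ and integral $1/\theta$. So Lemma \ref{lem:local}(i) gives $G\le C\theta^{-1}((n-N+1)\tilde p)^{-1/2}$. Since $E_{p,\theta}(n-N+1)^{-1}\le1/(n(1-\varpi))$ and $\tilde p(1-\varpi)\ge p$,
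\begin{equation}\label{eq:G}
E_{p,\theta}G^2\le C/(np\theta^2)\le C/z^2 .
\end{equation}

(i) We have $\cE(A)=\{D+M>0\}$, where $M$ is the supremum over $A$ of
\[
\xi(q)-\big[\ell(q,z)-\ell(p,z)-n\mu e^{-\Lambda(p,\theta)}(q-p)\big]-\big[\ell(q,z')-\ell(q,z)\big].
\]
By \eqref{eq:level} and \eqref{eq:deriv}, $\partial_p\ell(q,z)-n\mu e^{-\Lambda(p,\theta)}\sim n\theta m_2/2$ on the window. So $\theta$ times the first bracket is $\tau_q/2+o(1)$. Likewise $\theta$ times the second bracket is $h=z(z'-z)(1+o(1))$, and hence $e^{-h}-e^{-(z'^2-z^2)/2}\to0$ uniformly on $A$.

Pass to a subsequence along which $\tau_{q^*}\to\tau^*$. Then $\theta\xi(p+u(q^*-p))$, $0\le u\le1$, converges weakly to $\mathsf B(\tau^*u)$. If $\tau^*=0$, this follows from Lemma \ref{lem:max}. If $\tau^*>0$, then $n\varpi\to\infty$, $\varpi\to0$ and $\theta^2n\varpi m_2\to\tau^*$. Apply the functional limit theorem to the $N$ customers in the window and the central limit theorem to $N$. This shows that $\xi/\sqrt{n\varpi}$ converges to $Z(u)+\mu u\mathcal N$, with $\mathcal N$ an independent standard normal variable, and this limit is a Brownian motion with variance $m_2$.

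By Lemma \ref{lem:max}, $\exp(\theta\sup_{[p,q^*]}|\xi|)$ is bounded in $L^4$. A supremum over $A$ is $1$-Lipschitz in the uniform norm, whatever $A$ is. Skorokhod's representation therefore gives $E_{p,\theta}e^{\theta M}-\mathcal H(A)\to0$. The bound $\mathcal H(A)\asymp1$ holds because $\tau_q\le C$ and $\inf z'=z$.

Finally, $M=O_P(1/\theta)=o_P(\sqrt{np})$ and $N-n\varpi=o_P(\sqrt n)$. By Lemma \ref{lem:local}(i) and (ii), $G$ is within $O_P((np)^{-1/2})=o_P(1/z)$ of its normal counterpart, which is $(1+o_P(1))/(z\sqrt{2\pi})$. With \eqref{eq:G}, this shows that $\sqrt{2\pi}\,zG\to1$ in $L^{4/3}$. H\"older's inequality in \eqref{eq:tilt} proves (i).

(ii) Lowering every $z'$ to $z$ enlarges both events. Let $M_1$ and $M_2$ be the resulting suprema over $A_1$ and $A_2$, both formed from the base point $p$, and take $M=\min(M_1,M_2)$. By \eqref{eq:tilt} and \eqref{eq:G}, the probability is at most $C\bar\Phi(z)(E_{p,\theta}e^{2\theta M})^{1/2}$. Lemma \ref{lem:sep}(ii) gives $M_1\le\Xi$, where $\Xi$ is the supremum of $|\xi|$ over the first window, and
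\[
M_2\le\sup_{[p,q^*]}|\xi|-\gamma n\theta(\sqrt{pq}-p).
\]
Let $a=\gamma_1\sqrt{p/q}$, with $\gamma_1=\min(1,\gamma/(4C_0))$. Then $2M\le2\Xi+aM_2/2$. Lemma \ref{lem:max} gives $E_{p,\theta}e^{4\theta\Xi}\le C$ and
\[
E_{p,\theta}e^{a\theta M_2}\le C\exp\Big(np\theta^2\big[C_0\gamma_1^2(1-p/q)-\gamma\gamma_1(1-\sqrt{p/q})\big]\Big)\le Ce^{-z^2(1-p/q)/C}.
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We now combine the windows. No regularity of the boundary is needed, because the constants $\mathcal H$ cancel without being evaluated.

\begin{proposition}\label{prop:compare}
Suppose that $r\to\infty$, $r^2/(n\delta)\to0$ and $\log\log(3/\delta)=o(r^2)$. Let $A\subset[\delta,\bar p]\times[r,2r]$ be non-empty, and let $z_0$ be the infimum of its second coordinates. Then
\[
\bar\Phi(z_0)/C\le\Pi_n(A)\le e^{o(r^2)}\bar\Phi(z_0).
\]
If $\tilde A$ is obtained by moving each $(q,z)\in A$ to a point $(q,\tilde z)$, where $\tilde z>0$ and $\tilde z^2-z^2\to2\chi\in\mathbb R$ uniformly, then $\Pi_\infty(\tilde A)\sim e^{-\chi}\Pi_n(A)$.
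\end{proposition}

\begin{proof}
Put $p_i=\delta(1+r^{-2})^i$, and let $A_i$ be the part of $A$ over $[p_i,p_{i+1})$. At most $Cr^2\log(3/\delta)=e^{o(r^2)}$ of these sets are non-empty. Let $z_i$ be the infimum of the second coordinates in $A_i$, and put $w_i=\bar\Phi(z_i)$, $w=\sum_iw_i$ and $\cE_i=\cE(A_i)$. Lemma \ref{lem:window}, with $z=\min(z_i,z_j)$ in part (ii), gives
\[
\PP(\cE_i)\asymp w_i,\qquad\PP(\cE_i\cap\cE_j)\le C(w_i+w_j)e^{-\min(|i-j|,\,r^2)/C}.
\]
Consequently, for each $k\ge0$,
\[
\sum_i\sum_{j>i+k}\PP(\cE_i\cap\cE_j)\le C\big(e^{-k/C}+o(1)\big)w .
\]
The union bound and the second moment inequality now give $\Pi_n(A)\asymp w$, which proves the first claim. Decomposing by the last $i$ for which $\cE_i$ occurs,
\[
\Pi_n(A)=\sum_i\Big[\Pi_n\Big(\bigcup_{j=i}^{i+k}A_j\Big)-\Pi_n\Big(\bigcup_{j=i+1}^{i+k}A_j\Big)\Big]+O\big(e^{-k/C}+o(1)\big)w .
\]
The same expansion holds for $\Pi_\infty(\tilde A)$. For fixed $k$, each non-empty union is a window with $L=10(k+1)$, and the probabilities of all these unions sum to at most $C(k+1)w$. In passing from $A$ to $\tilde A$, the factor $\bar\Phi$ in Lemma \ref{lem:window}(i) is multiplied by $e^{-\chi}+o(1)$. The factor $\mathcal H$ is multiplied by $1+o(1)$, since $\tau_q$ and $z'^2-z^2$ change by $o(1)$. Both statements hold uniformly over the windows. Let $n\to\infty$ and then $k\to\infty$.
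\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Put $r=\sqrt{2n\lambda}$, $\alpha=6\lambda/g\to0$ and $\delta=g^2/(12C_0\lambda)$. Since $\Lambda(p,\alpha)\le\mu p\alpha+C_0p\alpha^2$, every $s$ with $p(s)\le\delta$ satisfies
\[
I(s)\ge\alpha g-C_0\delta\alpha^2=3\lambda .
\]
In particular $\delta<\bar p$, and $r$ and $\delta$ satisfy the conditions of Proposition \ref{prop:compare}. Lemma \ref{lem:max} with $p=0$ shows that these $s$ contribute at most $4e^{-3n\lambda}$ to $\PP(W_n(t)>nx)$. By Fatou's lemma $E\exp(a\sup_{[0,\delta]}|Z|)\le4e^{C_0\delta a^2}$ for all $a\ge0$, so the same bound holds for $\tilde W_n$.

For the other $s$, put
\[
z(s)=\sqrt{2nI(s)},\qquad\tilde z(s)=\sqrt n\,\big(b(s)-\mu p(s)\big)/\sigma_0(p(s)).
\]
Fix $\eta\in(0,1]$. If $I(s)>(1+\eta)\lambda$, then $nb(s)>\ell(p(s),r\sqrt{1+\eta})$, and \eqref{eq:level} gives $\tilde z(s)\ge r\sqrt{1+\eta/2}$ for large $n$. By Proposition \ref{prop:compare}, such $s$ contribute $o(\bar\Phi(r))$ for both workloads. If $I(s)\le(1+\eta)\lambda$, then $nb(s)=\ell(p(s),z(s))$. Let $A$ and $\tilde A$ consist of the points $(p(s),z(s))$ and $(p(s),\tilde z(s))$ for these $s$. We have shown that
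\begin{equation}\label{eq:reduce}
\begin{split}
\PP(W_n(t)>nx)&=\Pi_n(A)+o(\bar\Phi(r)),\\
\PP(\tilde W_n(t)>nx)&=\Pi_\infty(\tilde A)+o(\bar\Phi(r)).
\end{split}
\end{equation}
Proposition \ref{prop:compare} gives $\Pi_\infty(A)\sim\Pi_n(A)\ge\bar\Phi(r)/C$. Taking $\eta=1$ proves \eqref{eq:gauss}.

Let $\kappa_3(p)=pm_3-3p^2\mu m_2+2p^3\mu^3$ be the third cumulant of $V\one_{\{U<p\}}$. With $p=p(s)$ and $\theta=\theta(p(s),z(s))$, Taylor expansion of $\Lambda$ gives
\begin{equation}\label{eq:cramer}
\tfrac12\big(\tilde z(s)^2-z(s)^2\big)=\tfrac16n\kappa_3(p)\theta^3+O(np\theta^4).
\end{equation}
On $A$ we have $p\theta^2\asymp\lambda$ and $\theta\le C\sqrt{\lambda/\delta}\le C\lambda/g$. So \eqref{eq:cramer} is $O(n\lambda^2/g)$, and the last assertion follows from Proposition \ref{prop:compare} with $\chi=0$.
\end{proof}

We close with the near balanced case of \cite[Theorem 3.1]{GH}, where the range of validity of the uncorrected approximation can be found exactly.

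\begin{corollary}\label{cor:balanced}
Let $V$ be non-constant with $\bar\theta>0$, and let $t\le1$. Suppose that $c=\mu+O(n^{-1/2})$ and $\sup_{s\le t}|F(s)-s|=O(n^{-1/2})$. If $x\to0$ and $\sqrt n\,x\to\infty$, then \eqref{eq:gauss} holds. If also $nx^3\to\zeta\in[0,\infty]$, then
\[
\frac{\PP(\tilde W_n(t)>nx)}{\PP(W_n(t)>nx)}\to\exp\Big(-\frac{\zeta\,\kappa_3(p_*)}{6\,\sigma_0^6(p_*)}\Big),\qquad p_*=\min\Big(t,\frac{m_2}{2\mu^2}\Big),
\]
and $\kappa_3(p_*)>0$. In this range of levels, the ratio therefore tends to one if and only if $nx=o(n^{2/3})$.
\end{corollary}

\begin{proof}
Here $b(s)-\mu p(s)\sim x$ uniformly. So $g\sim x$, and $I(s)\sim x^2/(2\sigma_0^2(p(s)))$ uniformly where $p(s)$ is bounded away from zero. Also $I(s)\ge\alpha g-C_0\alpha^2$ for all $s$ and small $\alpha$. Hence $\lambda\asymp x^2$, Theorem \ref{thm:gauss} applies, and $\delta$ is bounded away from zero.

Relation \eqref{eq:reduce} holds for each fixed $\eta$, and so also when $\eta\to0$ slowly enough. Since $p_*$ is the unique maximizer of $\sigma_0$ on $[0,t]$, we then have $p(s)\to p_*$ and $\theta\sim x/\sigma_0^2(p_*)$ uniformly on $A$. As $V$ is positive and non-constant, $\mu m_3>m_2^2$, whence
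\[
\kappa_3(p_*)>p_*(m_2-\mu^2p_*)(m_2-2\mu^2p_*)/\mu\ge0 .
\]
So \eqref{eq:cramer} tends uniformly to $\zeta\kappa_3(p_*)/(6\sigma_0^6(p_*))$. For $\zeta<\infty$, apply Proposition \ref{prop:compare}. For $\zeta=\infty$, we eventually have $\tilde z\ge\sqrt{z^2+2\chi}$ for any fixed $\chi>0$. The same proposition then bounds the upper limit of the ratio by $e^{-\chi}$, and we let $\chi\to\infty$.
\end{proof}

Thus, at levels $n^{2/3}\ll nx\ll n$, the uncorrected Gaussian approximation underestimates the overflow probability by a factor that tends to infinity, while \eqref{eq:gauss} remains asymptotically exact.

\end{document}
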